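\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\lenv}{lenv}
\DeclareMathOperator{\uenv}{uenv}
\DeclareMathOperator{\clip}{clip}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Lower Bounds for the Sparsification of Proximal Comixtures}
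\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
\noindent\textbf{Abstract.}
The proximity operator of a proximal comixture is explicit, at the cost of one proximal evaluation per term. We study how far the number of terms can be reduced. Consider a comixture on $\RR^d$ with parameter $\gamma$, formed from a probability measure, $1$-Lipschitzian convex losses, and nonexpansive linear operators of rank at most $r$. Its proximity operator is to be approximated on a ball of radius $\gamma R$ by that of a $p$-term comixture, whose weights, losses, and operators of rank at most $r$ may all be redesigned. For $2\leq r<d$ and $R\geq(dp)^{C}$, with $C$ an absolute constant, we prove that the worst-case error is at least of order $\gamma\min\{1,\sqrt{(d-r)\log(R)/p}\}$. When $r\leq2d/3$, plain random sampling matches this bound up to an absolute constant. For every $d\geq3$, we also construct an integral comixture with operators of rank two whose proximity operator is at uniform distance at least $\gamma/200$ from that of every finite comixture with noninjective operators. This cannot happen with scalar losses, for which sampling has error $O(\gamma\sqrt{d/p})$ on the whole space.

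\medskip
\noindent\textbf{Keywords.}
Lower bound, Moreau envelope, proximal comixture, ridge function, Riesz product, sparsification.
\end{quote}

\section{Introduction}

Proximal comixtures derive from the constructions of \cite{Comb23}. Combettes and Cornejo \cite{CC24} put them forward as a replacement for sums of composite losses in image recovery and data analysis, because their proximity operator has a closed form. That formula calls one proximity operator per term, and there can be very many terms. They outnumber the pixels in \cite[Section~5.3]{CC24}, and they may form a continuum in the integral comixtures of \cite{BC24,CC24b}.

In \cite[Remark~3.9]{CC24}, finite comixtures are interpreted as empirical versions of integral ones, without an error estimate. One may hope to do much better than sampling, since nothing prevents us from moving the linear operators and refitting the losses. The purpose of this paper is to find the limits of any such improvement. We work in the following setting (the envelopes $\lenv_\gamma$ and $\uenv_\gamma$ are recalled in Section~\ref{sec:2}).

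\begin{assumption}\label{a:1}
$d$ and $r$ are positive integers, $\gamma>0$, and $(\Omega,\mathcal A,\mu)$ is a complete probability space. For every $\omega\in\Omega$, $L_\omega\colon\RR^d\to\RR^r$ is linear with $\|L_\omega\|\leq1$, and $g_\omega\colon\RR^r\to\RR$ is convex and $1$-Lipschitzian with $g_\omega(0)=0$. The maps $\omega\mapsto L_\omega$ and $\omega\mapsto g_\omega(y)$, $y\in\RR^r$, are measurable.
\end{assumption}

We denote by $\mathcal I_r$ the set of the resulting \emph{integral proximal comixtures}
\begin{equation}\label{e:m}
\mm=\uenv_\gamma\varphi,\quad\text{where}\quad
\varphi=\int_\Omega(\lenv_\gamma g_\omega)\circ L_\omega\,\mu(d\omega).
\end{equation}
The competitors are the \emph{$p$-term proximal comixtures}
\begin{equation}\label{e:f}
\ff=\uenv_\gamma\psi,\quad\text{where}\quad
\psi=\sum_{k=1}^p\alpha_k(\lenv_\gamma h_k)\circ K_k.
\end{equation}
Here $K_k$ is a linear operator from $\RR^d$ to a real Hilbert space $\mathcal G_k$, $h_k$ is any proper lower semicontinuous convex function on $\mathcal G_k$, $\alpha_k>0$, and $\sum_k\alpha_k\|K_k\|^2\leq1$. Their proximity operator is \cite[Proposition~3.3(ii)]{CC24}
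\begin{equation}\label{e:prox}
\prox_{\gamma\ff}=\Id-\sum_{k=1}^p\alpha_kK_k^*\circ(\Id-\prox_{\gamma h_k})\circ K_k.
\end{equation}
We write $\ff\in\mathcal F_{p,r}$ if every $K_k$ has rank at most $r$. No relation between the data of $\ff$ and those of $\mm$ is required.

\begin{problem}\label{prob:1}
Given $R\in\left]0,+\infty\right]$, estimate
\begin{equation}
E_{d,r}(p,R)=\sup_{\mm\in\mathcal I_r}\,\inf_{\ff\in\mathcal F_{p,r}}\Delta_R(\mm,\ff),
\quad\text{where}\quad
\Delta_R(\mm,\ff)=\sup_{\|z\|\leq\gamma R}\frac{\|\prox_{\gamma\mm}z-\prox_{\gamma\ff}z\|}{\gamma}.
\end{equation}
\end{problem}

The error is measured in units of $\gamma$ because $\prox_{\gamma\mm}$ is always within $\gamma$ of the identity. The restriction on the rank keeps the terms of \eqref{e:prox} simple. Without it, $\mm$ would be a one-term comixture of itself. Our results are the following, where $c$ and $C$ are positive absolute constants.
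\begin{itemize}
\item
If $2\leq r<d$ and $R\geq(dp)^C$, then (Theorem~\ref{t:1})
\begin{equation}\label{e:main}
c\min\Bigg\{1,\sqrt{\frac{(d-r)\log R}{p}}\Bigg\}\leq E_{d,r}(p,R)\leq
C\min\Bigg\{1,\sqrt{\frac{d\log R}{p}}\Bigg\}.
\end{equation}
The upper bound is achieved by the empirical comixture. Hence, in this range and for $r\leq2d/3$, no redesign improves on sampling by more than a constant factor in the worst case.
\item
On a fixed ball, $R$ is proportional to $1/\gamma$. For $2\leq r<d$ and a fixed small accuracy, the number of terms must therefore grow like $\log(1/\gamma)$ as $\gamma\downarrow0$. This is the regime in which comixtures approach the standard composite average \cite[Theorem~3.6]{CC24}.
\item
For every $d\geq3$, a single $\mm\in\mathcal I_2$ satisfies $\Delta_\infty(\mm,\ff)\geq1/200$ for every $p$ and every $\ff\in\mathcal F_{p,d-1}$ (Theorem~\ref{t:2}). Thus, while the estimates of \cite[Proposition~3.7]{CC24} hold uniformly on the whole space, the passage from integral to finite comixtures cannot be made uniform.
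\item
Scalar losses are different: $E_{d,1}(p,+\infty)\leq C\sqrt{d/p}$ (Proposition~\ref{p:up}). Rank two and dimension three are therefore the smallest for which the preceding example exists.
\end{itemize}

The upper bounds are routine applications of empirical process theory; compare \cite{MBM18}. The contribution of the paper lies in the lower bounds. The closest earlier result known to us is due to Tian and Royset \cite{TR25}, who show that the uniform law of large numbers can fail for subdifferentials of random convex functions of two variables. Lemma~\ref{l:loss} uses a device related to theirs, namely a fold along an oscillating curve which is then convexified. Feldman \cite{Fel16} proves dimension-dependent lower bounds for the uniform convergence of empirical convex losses. Both works concern averages of the given losses, as do sparsification theorems such as \cite{JLLS24}, whereas our competitors contain $p$ arbitrary convex functions and $p$ arbitrary subspaces. Approximation with arbitrary ridge functions is studied in \cite{Mai99} for Sobolev classes and in \cite{ES16} for radial functions, in $L^2$ norms. In an $L^2$ norm, sampling has error $O(1/\sqrt p)$ in our problem, so neither $d$ nor $\log R$ can be detected that way.

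Our proof borrows from \cite{ES16} the viewpoint that a function of few linear forms sees few frequencies, and it borrows Riesz products from the theory of lacunary series \cite[Chapters~V--VI]{Zyg02}. To reach the rate in \eqref{e:main}, we need more frequencies than can be dissociated on the ball. We therefore use a stopped Riesz product, whose factors are selected one at a time against the competitor.

Section~\ref{sec:2} fixes the notation and Section~\ref{sec:3} treats empirical comixtures. Section~\ref{sec:4} proves a lower bound for sums of cosines, which is transferred to comixtures in Section~\ref{sec:5}.

\section{Notation and background}\label{sec:2}

For convex analysis, we follow \cite{BC17}. The lower and upper Moreau envelopes of $g$ are
\begin{equation}
\lenv_\gamma g\colon z\mapsto\inf_y\Big(g(z+y)+\frac{\|y\|^2}{2\gamma}\Big)
\quad\text{and}\quad
\uenv_\gamma g\colon z\mapsto\sup_y\Big(g(z+y)-\frac{\|y\|^2}{2\gamma}\Big).
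\end{equation}
If $g$ is proper, lower semicontinuous, and convex, then $\lenv_\gamma g$ is convex and its gradient $(\Id-\prox_{\gamma g})/\gamma$ is $\gamma^{-1}$-Lipschitzian \cite[Proposition~12.30]{BC17}. If $g$ is convex and $1$-Lipschitzian, so are both envelopes.

\begin{lemma}[{\cite[Lemma~2.3]{CC24}}]\label{l:env}
Let $\Phi$ be a real-valued convex function on a real Hilbert space with a $\gamma^{-1}$-Lipschitzian gradient, and set $g=\uenv_\gamma\Phi$. Then $g$ is proper, lower semicontinuous, and convex, $\lenv_\gamma g=\Phi$, and $\prox_{\gamma g}=\Id-\gamma\nabla\Phi$.
\end{lemma}

\begin{lemma}[{\cite[Theorem~8.3.23]{Ver18}}]\label{l:vc}
Let $\mathcal S$ be a countable class of measurable functions from $\Omega$ to $\{-1,1\}$ with VC dimension at most $v\geq1$, and let $\omega_1,\ldots,\omega_p$ be independent with law $\mu$. Then $\EE\sup_{f\in\mathcal S}|p^{-1}\sum_kf(\omega_k)-\int fd\mu|\leq C\sqrt{v/p}$.
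\end{lemma}

If $\widetilde g=\gamma g(\cdot/\gamma)$, then $\widetilde g$ has the same Lipschitz constant as $g$ and $\prox_{\gamma\widetilde g}=\gamma\prox_g(\cdot/\gamma)$. Hence Problem~\ref{prob:1} does not depend on $\gamma$, and we take $\gamma=1$ in all the proofs. By Lemma~\ref{l:env}, with $\varphi$ and $\psi$ as in \eqref{e:m} and \eqref{e:f},
\begin{equation}\label{e:Delta}
\Delta_R(\mm,\ff)=\sup_{\|z\|\leq R}\|\nabla\varphi(z)-\nabla\psi(z)\|.
\end{equation}
Moreover, by dominated convergence,
\begin{equation}\label{e:F}
\nabla\varphi=\int_\Omega F_\omega\,\mu(d\omega),\quad\text{where}\quad
F_\omega=L_\omega^*\circ(\Id-\prox_{g_\omega})\circ L_\omega.
\end{equation}
Each $F_\omega$ is $1$-Lipschitzian and bounded in norm by $1$.

The letters $c$ and $C$ denote positive absolute constants which may change from line to line. We write $B(x;\varrho)$ for a closed Euclidean ball and $\clip_a$ for the projection of $\RR$ onto $[-a,a]$. We set $D=d-1$ and write the points of $\RR^d$ as $z=(t,x)\in\RR\times\RR^D$. The derivative in $t$ is $\partial_0$, $e_0=(1,0)\in\RR\times\RR^D$, and $e_1$ is the first canonical vector of $\RR^D$.

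\section{Empirical comixtures}\label{sec:3}

\begin{proposition}\label{p:up}
Let $\mm\in\mathcal I_r$, let $\omega_1,\ldots,\omega_p$ be independent with law $\mu$, and define $\ff\in\mathcal F_{p,r}$ by $\alpha_k=1/p$, $h_k=g_{\omega_k}$, and $K_k=L_{\omega_k}$. Then the following hold:
\begin{enumerate}
\item If $\max\{2,p\}\leq R<+\infty$, then $\EE\Delta_R(\mm,\ff)\leq C\min\{1,\sqrt{d\log(R)/p}\}$.
\item If $r=1$, then $\EE\Delta_\infty(\mm,\ff)\leq C\sqrt{d/p}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $G=p^{-1}\sum_kF_{\omega_k}-\nabla\varphi$. It is $2$-Lipschitzian and bounded in norm by $2$.

(i): Let $X$ be a $(1/R)$-net of $B(0;R)$ with at most $(3R^2)^d$ points, and let $Y$ be a $(1/2)$-net of the unit sphere with at most $5^d$ points. By Hoeffding's lemma, each $\scal{G(z)}{y}$ with $y\in Y$ is centered and subgaussian with variance proxy $1/p$. Hence
\[
\EE\Delta_R(\mm,\ff)\leq2\,\EE\max_{z\in X,\,y\in Y}\scal{G(z)}{y}+\frac2R
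\leq2\sqrt{\frac{2d\log(15R^2)}{p}}+\frac2R.
\]

(ii): Here $F_\omega(z)=q_\omega(\scal{a_\omega}{z})a_\omega$, where $\|a_\omega\|\leq1$ and $q_\omega\colon\RR\to[-1,1]$ is continuous and increasing. Let $\sigma$ equal $1$ on $\left]0,+\infty\right[$ and $-1$ elsewhere. For every unit vector $y$,
\[
\scal{F_\omega(z)}{y}=\frac14\int_{-1}^1\!\int_{-1}^1
\sigma\big(q_\omega(\scal{a_\omega}{z})-u\big)\,\sigma\big(\scal{a_\omega}{y}-u'\big)\,du\,du'.
\]
Fix $(u,u')$. The first factor is $\sigma(\scal{a_\omega}{z}-b_\omega)$ for some $b_\omega\in[-\infty,+\infty]$ which does not depend on $z$. As $z$ and $y$ vary, each factor thus ranges over a class of functions of $\omega$ with VC dimension at most $d+1$. By the Sauer--Shelah lemma, the products form a class with VC dimension at most $Cd$. By continuity, the supremum of $\scal{G(z)}{y}$ can be taken over countable dense sets. It remains to apply Lemma~\ref{l:vc} and to integrate over $(u,u')$.
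\end{proof}

\section{A lower bound for sums of cosines}\label{sec:4}

The functions in the next definition will arise as the derivatives in $t$ of the terms of a competitor.

\begin{definition}
Let $V$ be a vector subspace of $\RR^D$. A continuous function $u\colon\RR^D\to[-10,10]$ is \emph{flat along $V$} if it is invariant under translations by $V$, or if $\dim V=1$ and $u$ is monotone on every line parallel to $V$.
\end{definition}

All the scales will be powers of a large integer $\lambda$, and we make no attempt to optimize the exponents. Let $\nu$ be a Gaussian measure on $\RR^D$ with covariance $\lambda^{152}\Id$, and write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L^1(\nu)$ and $L^2(\nu)$. Given a subspace $V$ of dimension $s\geq1$, fix a unit vector $v\in V$ and split $\RR$ into $\lambda^{s+3}$ intervals which are equally likely to contain $\scal{v}{x}$ under $\nu$. We denote by $\Pi_V$ the conditional expectation under $\nu$ given the projection of $x$ onto $V^\perp$ and the interval which contains $\scal vx$.

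\begin{lemma}\label{l:test}
Let $V$ be a subspace of $\RR^D$ of dimension $s\geq1$. Then the following hold:
\begin{enumerate}
\item If $u$ is flat along $V$, then $\|u-\Pi_Vu\|_1\leq20\lambda^{-s-3}$.
\item Let $\xi$ be a Gaussian vector with covariance $\lambda^{-88}\Id$ and arbitrary mean, let $\phi$ be uniform on $[0,2\pi]$ and independent of $\xi$, and set $b=\cos(\scal{\xi}{\cdot}+\phi)$. Let $w$ be either $b$ or $2b^2-1$, and let $f$ be a fixed Borel function with $|f|\leq\lambda^{2s}$. Then
\begin{equation}
\PP\Big(\Big|\int fw\,d\nu\Big|>\lambda^{-3}\Big)\leq
\PP\big(\|\Pi_V(fw)\|_2>\lambda^{-3}\big)\leq\lambda^{9-27s}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i): In the invariant case, $\Pi_Vu=u$. In the monotone case, on each line parallel to $V$, the oscillations of $u$ over the $\lambda^{s+3}$ equally likely intervals add up to at most $20$.

(ii): The first inequality holds because $\int fw\,d\nu=\int\Pi_V(fw)d\nu$. Take $x$ and $x'$ with law $\nu$, a common component in $V^\perp$, and independent components in $V$. Let $A$ be the event that $\scal vx$ and $\scal v{x'}$ fall in the same interval. Then
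\[
\|\Pi_V(fw)\|_2^2=\lambda^{s+3}\,\EE_{x,x'}\big(1_Af(x)f(x')w(x)w(x')\big).
\]
Note that $2b^2-1=\cos(2\scal\xi\cdot+2\phi)$. Averaging over $\phi$ and then over $\xi$ gives, for both choices of $w$,
\[
|\EE_{\xi,\phi}(w(x)w(x'))|\leq\exp\big(-\lambda^{-88}\|x-x'\|^2/2\big).
\]
Since $x-x'$ is a centered Gaussian vector of $V$ with covariance $2\lambda^{152}\Id$, we obtain
\[
\EE_{\xi,\phi}\|\Pi_V(fw)\|_2^2\leq\lambda^{s+3}\lambda^{4s}(1+2\lambda^{64})^{-s/2}\leq\lambda^{3-27s}.
\]
We conclude with Markov's inequality.
\end{proof}

We now consider sums of $n$ cosines on $M$ separate balls. A competitor must use the same subspaces on all of them.

\begin{proposition}\label{p:key}
There exists an absolute constant $\lambda_0$ with the following property. Let $\lambda\geq\lambda_0$, $D$, $s$, $M$, $n$, and $p$ be positive integers such that
\begin{equation}\label{e:hyp}
s<D,\qquad\max\{D,M,n,p\}\leq\lambda,\qquad 85p(D-s)\leq nM.
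\end{equation}
Let $\theta_1,\ldots,\theta_n$ be unit vectors in $\RR^D$, and set
\begin{equation}\label{e:tau}
\tau=\min\Bigg\{\frac12,\sqrt{\frac{s\log\lambda}{n}}\Bigg\}
\quad\text{and}\quad
B_i=B(8i\lambda^{77}e_1;\lambda^{77})\quad(1\leq i\leq M).
\end{equation}
Then there exist vectors $\xi_{ij}\in\RR^D$ with $\|\lambda^{40}\xi_{ij}-\theta_j\|\leq\lambda^{-2}$ and numbers $\phi_{ij}$ $(1\leq i\leq M$, $1\leq j\leq n)$ such that
\begin{equation}\label{e:key}
\max_{1\leq i\leq M}\,\max_{x\in B_i}
\Bigg|\frac1{4n}\sum_{j=1}^n\cos\big(\scal{\xi_{ij}}{x}+\phi_{ij}\big)-\sum_{k=1}^pu_k(x)\Bigg|\geq\frac{\tau}{100}
\end{equation}
whenever each $u_k$ is $1$-Lipschitzian and flat along some subspace of dimension $s$.
\end{proposition}
\begin{proof}
The numerical inequalities below hold once $\lambda_0$ is large enough. Note that $\tau\geq\lambda^{-1/2}$ and $B_i\subset B(0;\lambda^{79})$.

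\emph{Step 1: Reduction to finitely many subspaces.}
Let $V$ have dimension $s$. In a matrix whose columns form a basis of $V$, select an $s\times s$ minor of maximal modulus. By Cramer's rule, after a permutation of the coordinates, $V=\{(y,Ay)\mid y\in\RR^s\}$ with the entries of $A$ in $[-1,1]$. Round these entries to multiples of $\lambda^{-83}$ to get a matrix $A'$, with graph $V'$. The subspaces so obtained form a set $\mathcal V$ with
\begin{equation}\label{e:net}
|\mathcal V|\leq\binom Ds(2\lambda^{83}+1)^{s(D-s)}\leq\lambda^{85s(D-s)}.
\end{equation}
The linear bijection $S\colon(y,y')\mapsto(y,y'+(A-A')y)$ maps $V'$ onto $V$ and satisfies $\|S-\Id\|\leq\lambda^{-82}$. If $u$ is $1$-Lipschitzian and flat along $V$, then $u\circ S$ is flat along $V'$ and differs from $u$ by at most $\lambda^{-3}$ on every $B_i$. Since $p\lambda^{-3}\leq\tau/400$, it is enough to prove \eqref{e:key}, with $\tau/80$ on the right, for functions which are flat along members of $\mathcal V$.

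\emph{Step 2: Random frequencies and stopped products.}
Let $\xi_{ij}=\lambda^{-40}\theta_j+\lambda^{-44}\zeta_{ij}$, where the $\zeta_{ij}$ are standard Gaussian vectors, and let the $\phi_{ij}$ be uniform on $[0,2\pi]$, all independent. Since $\EE\sum_{i,j}\|\zeta_{ij}\|^2\leq\lambda^3$, the required bounds on the $\xi_{ij}$ hold with probability at least $1-1/\lambda$.

Fix $i$ and $\boldsymbol V=(V_1,\ldots,V_p)\in\mathcal V^p$. Center $\nu$ at the center of $B_i$ and set $b_j=\cos(\scal{\xi_{ij}}{\cdot}+\phi_{ij})$. To every ordered list $J$ of distinct indices in $\{1,\ldots,n\}$, attach functions $\rho_J$ and $f_J$ by
\begin{equation}\label{e:riesz}
\rho_\varnothing=1,\qquad f_J=\rho_J1_{\{\rho_J\leq\lambda^s\}},\qquad
\rho_{(J,j)}=\rho_J+\tau f_Jb_j.
\end{equation}
They depend only on $(b_j)_{j\in J}$. Since $\tau\leq1/2$, we have $0\leq\rho_J\leq2\lambda^s$ and $0\leq f_J\leq\lambda^s$. Say that $j\notin J$ \emph{extends} $J$ if each of the following numbers is at most $\lambda^{-3}$:
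\begin{gather}
\|\Pi_{V_k}(f_Jb_j)\|_2\quad(1\leq k\leq p),\label{e:t1}\\
\Big|\int f_Jb_j\,d\nu\Big|,\qquad\Big|\int f_J^2b_j\,d\nu\Big|,\qquad
\Big|\int f_J(2b_j^2-1)\,d\nu\Big|,\label{e:t2}\\
\Big|\int f_Jb_lb_j\,d\nu\Big|\quad(1\leq l\leq n,\ l\neq j).\label{e:t3}
\end{gather}
Say that $\boldsymbol V$ \emph{blocks} $i$ if some list of length less than $n/2$ is extended by no index.

\emph{Step 3: No tuple blocks all the balls.}
Fix $i$, $\boldsymbol V$, and a list $J$ of length less than $n/2$, and condition on $(b_l)_{l\in J}$. For $j\notin J$, let $A_j^+$ be the event that a test \eqref{e:t3} with $l\notin J$ and $l>j$ fails, and let $A_j^-$ be the event that one of the other tests fails. There are at most $p+n+2\leq\lambda^2$ tests.

Reveal the functions $(b_j)_{j\notin J}$ in increasing order of $j$. Then $A_j^-$ is determined once $b_j$ is revealed. By Lemma~\ref{l:test}(ii), its probability given the earlier functions is at most $\lambda^{11-27s}\leq\lambda^{-16s}$. The same holds for the events $A_j^+$ when the functions are revealed in decreasing order. If no index extends $J$, then at least $n/4$ events of one of these two families occur. This has probability at most $2\cdot2^n\lambda^{-4sn}$. There are at most $\lambda^n$ lists to consider, so
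\[
\PP(\boldsymbol V\text{ blocks }i)\leq2^{n+1}\lambda^{n-4sn}\leq\lambda^{-2sn}.
\]
For fixed $\boldsymbol V$, these events are independent as $i$ varies. By \eqref{e:net} and \eqref{e:hyp}, the probability that some $\boldsymbol V\in\mathcal V^p$ blocks every $i$ is at most
\[
\lambda^{85s(D-s)p-2snM}\leq\lambda^{-snM}\leq1/\lambda.
\]
We fix a realization for which this does not happen and the bounds on the $\xi_{ij}$ hold.

\emph{Step 4: Construction of a test function.}
Let each $u_k$ be flat along $V_k\in\mathcal V$. Choose $i$ which is not blocked by $(V_1,\ldots,V_p)$, and set
\[
Z=\frac1{4n}\sum_{l=1}^nb_l-\sum_{k=1}^pu_k.
\]
Starting from the empty list, append an extending index $\lceil n/2\rceil$ times. Consider one such step, from $J$ to $(J,j)$. By \eqref{e:riesz}, \eqref{e:t2}, and the identity $\rho_Jf_J=f_J^2$,
\[
\Big|\int(\rho_{(J,j)}-\rho_J)d\nu\Big|\leq\lambda^{-3}
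\quad\text{and}\quad
\|\rho_{(J,j)}\|_2^2\leq(1+\tau^2)\|\rho_J\|_2^2+\lambda^{-3}.
\]
By induction, every list in the construction satisfies $|\int\rho_Jd\nu-1|\leq\lambda^{-2}$. Those of length less than $n/2$ also satisfy $\|\rho_J\|_2^2\leq2\exp(\tau^2n/2)\leq2\lambda^{s/2}$. Hence little mass is lost by stopping:
\[
\int f_Jd\nu\geq\int\rho_Jd\nu-\lambda^{-s}\|\rho_J\|_2^2\geq1-\lambda^{-2}-2\lambda^{-s/2}\geq\frac9{10}.
\]
The last test in \eqref{e:t2} now gives $\int f_Jb_j^2d\nu\geq2/5$. On the other hand, $\Pi_{V_k}$ is self-adjoint, so \eqref{e:t1} and Lemma~\ref{l:test}(i) yield
\[
\Big|\int f_Jb_ju_k\,d\nu\Big|\leq10\|\Pi_{V_k}(f_Jb_j)\|_2+\lambda^s\|u_k-\Pi_{V_k}u_k\|_1\leq30\lambda^{-3}.
\]
Together with \eqref{e:t3} and $np\leq\lambda^2$, this gives
\[
\int Z(\rho_{(J,j)}-\rho_J)d\nu=\tau\int f_Jb_jZ\,d\nu
\geq\frac\tau{4n}\Big(\frac25-n\lambda^{-3}-120np\lambda^{-3}\Big)\geq\frac{\tau}{12n}.
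\]
Let $\rho$ be the function attached to the final list. Summing over the steps, we get
\begin{equation}\label{e:corr}
\int Z(\rho-1)d\nu\geq\frac\tau{24}.
\end{equation}

\emph{Step 5: Localization.}
We have $\|\rho-1\|_1\leq3$, $|\rho-1|\leq2\lambda^s$, and $|Z|\leq11\lambda$. A standard Gaussian vector $\zeta$ in $\RR^D$ satisfies $\EE\exp(\|\zeta\|^2/4)=2^{D/2}$, so $\nu(\RR^D\smallsetminus B_i)\leq2^{D/2}\exp(-\lambda^2/4)$. Since $s<D\leq\lambda$, \eqref{e:corr} implies
\[
\frac\tau{24}\leq3\max_{B_i}|Z|+22\lambda^{s+1}2^{D/2}e^{-\lambda^2/4}\leq3\max_{B_i}|Z|+\frac1\lambda.
\]
As $\tau\geq\lambda^{-1/2}$, we conclude that $\max_{B_i}|Z|\geq\tau/80$.
\end{proof}

\section{Lower bounds for comixtures}\label{sec:5}

Throughout this section, $d\geq3$. We compare $\partial_0\varphi$ and $\partial_0\psi$ on the hyperplane $\{t=0\}$. The first lemma describes what a competitor can do there.

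\begin{lemma}\label{l:flat}
Let $1\leq r<d$, set $s=\max\{1,d-r-1\}$, and let $\psi$ be associated with some $\ff\in\mathcal F_{p,r}$ by \eqref{e:f}, with $\gamma=1$. Suppose that $\|\nabla\psi\|\leq2$ on $B(0;R)$, where $0<R<+\infty$. Then there exist $1$-Lipschitzian functions $u_1,\ldots,u_p$, each flat along a subspace of $\RR^D$ of dimension $s$, such that $\partial_0\psi(0,x)=\sum_ku_k(x)$ for $\|x\|\leq R/2$.
\end{lemma}
\begin{proof}
The function $\psi_k=\alpha_k(\lenv_1h_k)\circ K_k$ is convex, its gradient is $1$-Lipschitzian, and it is invariant under translations by $\ker K_k$. The convex functions $\delta_k=\psi_k-\psi_k(0)-\scal{\nabla\psi_k(0)}{\cdot}$ are nonnegative, and their sum is at most $4R$ on $B(0;R)$. Hence, for $\|z\|\leq R/2$,
\[
\pm(R/2)\,\partial_0\delta_k(z)\leq\delta_k\big(z\pm(R/2)e_0\big)-\delta_k(z)\leq4R,
\]
that is, $|\partial_0\delta_k(z)|\leq8$. The $1$-Lipschitzian functions
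\[
u_k\colon x\mapsto\clip_{10}\big(\partial_0\delta_k(0,x)+\partial_0\psi(0)/p\big)
\]
therefore have the announced sum on $B(0;R/2)$.

If $d-r\geq2$, then $\ker K_k\cap\{t=0\}$ has dimension at least $d-r-1=s$, and $u_k$ is invariant along it. If $d-r=1$, take a nonzero $(v_0,v)\in\ker K_k$. When $v=0$, $u_k$ is constant. When $v_0=0$, it is invariant along $v$. Otherwise, $\partial_0\psi_k=-v_0^{-1}\scal{\nabla\psi_k}{(0,v)}$, which is monotone on every line with direction $(0,v)$ because $\psi_k$ is convex. Clipping preserves this monotonicity.
\end{proof}

The second lemma shows that $\partial_0\varphi$ can follow any slowly oscillating profile. This is where we need $r\geq2$. For $\beta\in C^2(\RR)$, set $[\beta]=\sup|\beta''|+\int_\RR|\beta''|$.

\begin{lemma}\label{l:loss}
Let $\eta_1,\ldots,\eta_M$ be unit vectors in $\RR^D$, and let $\beta_1,\ldots,\beta_M\in C^2(\RR)$ vanish on $\left]-\infty,0\right]$ and satisfy $\sum_i[\beta_i]\leq1/2$. Then there exist a linear operator $L\colon\RR^d\to\RR^{M+1}$ with $\|L\|=1$ and a convex $1$-Lipschitzian function $g$ with $g(0)=0$ such that
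\begin{equation}
(\forall x\in\RR^D)\quad\partial_0\big((\lenv_1g)\circ L\big)(0,x)=\frac14\clip_1\Bigg(\sum_{i=1}^M\beta_i\big(\scal{\eta_i}{x}\big)\Bigg).
\end{equation}
\end{lemma}
\begin{proof}
Set $H\colon a\mapsto\max_{|y|\leq1/4}(ay-2y^2)$, so that $H'=\clip_1/4$. Define $\kappa_i$ by $\kappa_i(0)=\kappa_i'(0)=0$ and $\kappa_i''=|\beta_i''|/4$, and set
\[
T(t,x)=t+\sum_i\beta_i\big(\scal{\eta_i}{x}\big)
\quad\text{and}\quad
\Phi(t,x)=H\big(T(t,x)\big)+\sum_i\kappa_i\big(\scal{\eta_i}{x}\big).
\]
Then
\[
\Phi(t,x)=\max_{|y|\leq1/4}\Big(yt-2y^2+\sum_i(y\beta_i+\kappa_i)\big(\scal{\eta_i}{x}\big)\Big),
\]
and each $y\beta_i+\kappa_i$ is convex. So $\Phi$ is convex. Next, $\|\nabla T\|\leq3/2$, $\nabla T$ is $(1/2)$-Lipschitzian, $\sum_i\sup|\kappa_i'|\leq1/8$, and $\sum_i\sup|\kappa_i''|\leq1/8$. Hence $\|\nabla\Phi\|\leq3/8+1/8<1$, and $\nabla\Phi$ has Lipschitz constant at most $9/16+1/8+1/8<1$.

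Choose $L$ such that $L^*L$ is the orthogonal projector onto the span of $e_0$ and the vectors $(0,\eta_i)$. When $M=1$, take $L(t,x)=(t,\scal{\eta_1}{x})$. The function $g=\uenv_1(\Phi\circ L^*)$ is convex and $1$-Lipschitzian, and Lemma~\ref{l:env} gives $(\lenv_1g)\circ L=\Phi\circ L^*L=\Phi$. Finally, $\partial_0\Phi=H'\circ T$, and subtracting $g(0)$ from $g$ does not affect this derivative.
\end{proof}

We shall use the following profiles. Fix a smooth function $\chi\colon\RR\to[0,1]$ which equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. For $i\geq1$, $\|\xi\|\leq2\lambda^{-40}$, and $\phi\in\RR$, set
\begin{equation}\label{e:beta}
\beta_{\lambda,i,\xi,\phi}\colon a\mapsto\chi(\lambda^{-77}a-8i)\cos(\|\xi\|a+\phi).
\end{equation}
Its second derivative is bounded by $C\lambda^{-80}$ and is supported in an interval of length $6\lambda^{77}$. Therefore
\begin{equation}\label{e:budget}
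[\beta_{\lambda,i,\xi,\phi}]\leq C\lambda^{-3}.
\end{equation}

\begin{theorem}\label{t:1}
There exist positive absolute constants $c_0$ and $C_0$ such that, for $2\leq r<d$, $p\geq1$, and $(dp)^{C_0}\leq R<+\infty$, the following hold:
\begin{enumerate}
\item There exists $\mm\in\mathcal I_r$, with $170p$ equally weighted terms, such that
\begin{equation}
(\forall\ff\in\mathcal F_{p,r})\quad\Delta_R(\mm,\ff)\geq c_0\min\Bigg\{1,\sqrt{\frac{(d-r)\log R}{p}}\Bigg\}.
\end{equation}
\item $E_{d,r}(p,R)$ satisfies both inequalities in \eqref{e:main}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Set $\lambda=\lfloor R^{1/80}\rfloor$, $n=170p$, $M=r-1$, and $s=\max\{1,d-r-1\}$. Since $dp\geq3$, a large $C_0$ ensures that $\lambda$ exceeds $d$, $n$, and any prescribed absolute constant. Furthermore, $1\leq D-s\leq r\leq2M$, so \eqref{e:hyp} holds. Apply Proposition~\ref{p:key} with $\theta_1=\cdots=\theta_n=e_1$, and set
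\[
\eta_{ij}=\xi_{ij}/\|\xi_{ij}\|\quad\text{and}\quad\beta_{ij}=\beta_{\lambda,i,\xi_{ij},\phi_{ij}}.
\]
Then $\|\eta_{ij}-e_1\|\leq2\lambda^{-2}$ and, by \eqref{e:budget}, $\sum_i[\beta_{ij}]\leq C\lambda^{-2}\leq1/2$. For each $j$, Lemma~\ref{l:loss} applied to $(\eta_{ij},\beta_{ij})_{1\leq i\leq M}$ provides a pair $(g_j,L_j)$. Let $\mm\in\mathcal I_r$ be the comixture of these pairs with weights $1/n$.

Let $x\in B_i$. Then $\|x\|\leq9\lambda^{78}$ and, for all $i'$ and $j$,
\[
|\scal{\eta_{i'j}}{x}-8i\lambda^{77}|\leq\lambda^{77}+18\lambda^{76}\leq2\lambda^{77}.
\]
Thus the cutoff in $\beta_{i'j}(\scal{\eta_{i'j}}x)$ equals $1$ if $i'=i$, and $0$ otherwise. Consequently,
\[
(\forall x\in B_i)\quad\partial_0\varphi(0,x)=\frac1{4n}\sum_{j=1}^n\cos\big(\scal{\xi_{ij}}{x}+\phi_{ij}\big).
\]
Now let $\ff\in\mathcal F_{p,r}$. We may assume that $\Delta_R(\mm,\ff)\leq1$. Then $\|\nabla\psi\|\leq2$ on $B(0;R)$ by \eqref{e:Delta} and \eqref{e:F}. Since every $B_i$ lies in $B(0;R/2)$, Lemma~\ref{l:flat}, \eqref{e:key}, and \eqref{e:Delta} give $\Delta_R(\mm,\ff)\geq\tau/100$. The claim follows from \eqref{e:tau}, as $s\geq(d-r)/2$ and $\log\lambda\geq(\log R)/160$.

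(ii): Combine (i) and Proposition~\ref{p:up}(i).
\end{proof}

In Theorem~\ref{t:1}, the hard comixture depends on $p$ and $R$. By letting the directions range over a Cantor set, we obtain one which defeats all finite competitors.

\begin{theorem}\label{t:2}
Let $d\geq3$ and $\gamma>0$. Then there exists $\mm\in\mathcal I_2$ such that, for every $p\geq1$ and every $\ff\in\mathcal F_{p,d-1}$,
\begin{equation}
\sup_{z\in\RR^d}\|\prox_{\gamma\mm}z-\prox_{\gamma\ff}z\|\geq\frac{\gamma}{200}.
\end{equation}
\end{theorem}
\begin{proof}
Take a large integer $\lambda_1\geq\max\{\lambda_0,d\}$ and set $\lambda_{l+1}=\lambda_l^{50}$. We attach a unit vector $\eta_\sigma\in\RR^D$ to every finite binary word $\sigma$, starting with $\eta_\varnothing=e_1$. At level $l\geq1$, there are $n=2^l$ words, and we let $\theta_\sigma$ be the vector attached to the parent of $\sigma$. Set $p_l=\lfloor2^l/(85d)\rfloor$. If $p_l\geq1$, apply Proposition~\ref{p:key} to these vectors with $\lambda=\lambda_l$, $s=M=1$, and $p=p_l$, to obtain $\xi_\sigma$ and $\phi_\sigma$. Here $\tau=1/2$, because $\log\lambda_l\geq2^l$. If $p_l=0$, take $\xi_\sigma=\lambda_l^{-40}\theta_\sigma$ and $\phi_\sigma=0$. In both cases, set $\eta_\sigma=\xi_\sigma/\|\xi_\sigma\|$, so that $\|\eta_\sigma-\theta_\sigma\|\leq2\lambda_l^{-2}$.

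Let $\Omega$ be the set of infinite binary sequences with the completed fair coin measure, and let $\omega|l$ be the word formed by the first $l$ digits of $\omega$. The limit $\eta_\omega=\lim_l\eta_{\omega|l}$ exists and satisfies
\begin{equation}\label{e:cantor}
\|\eta_\omega-e_1\|\leq4\lambda_1^{-2}\leq1/9
\quad\text{and}\quad
\|\eta_\omega-\eta_{\omega|l}\|\leq4\lambda_l^{-100}.
\end{equation}
Set $\beta_\omega=\sum_{l\geq1}\beta_{\lambda_l,1,\xi_{\omega|l},\phi_{\omega|l}}$. The summands are supported in the disjoint intervals $[5\lambda_l^{77},11\lambda_l^{77}]$, and $[\beta_\omega]\leq1/2$ by \eqref{e:budget}. Apply Lemma~\ref{l:loss} with $M=1$ to $(\eta_\omega,\beta_\omega)$. The formulas in its proof show that the resulting pairs $(g_\omega,L_\omega)$ depend measurably on $\omega$, since the supremum defining $\uenv_1$ can be taken over a countable set. These pairs define $\mm\in\mathcal I_2$.

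Let $x\in B(8\lambda_l^{77}e_1;\lambda_l^{77})$. By \eqref{e:cantor}, $|\scal{\eta_\omega}x-8\lambda_l^{77}|\leq2\lambda_l^{77}$. So only the $l$th summand of $\beta_\omega$ is active at $\scal{\eta_\omega}{x}$, and its cutoff equals $1$. Replacing $\eta_\omega$ by $\eta_{\omega|l}$ in the cosine and integrating over $\Omega$, we obtain
\begin{equation}\label{e:level}
\Bigg|\partial_0\varphi(0,x)-\frac1{4\cdot2^l}\sum_{|\sigma|=l}\cos\big(\scal{\xi_\sigma}{x}+\phi_\sigma\big)\Bigg|\leq9\lambda_l^{-23}.
\end{equation}
Now let $\ff\in\mathcal F_{p,d-1}$. We may assume that $\Delta_\infty(\mm,\ff)\leq1$. Take $l$ such that $p_l\geq p$, apply Lemma~\ref{l:flat} with $r=d-1$ and $R=\lambda_l^{80}$, and add $p_l-p$ zero functions to the list it provides. Then \eqref{e:key}, \eqref{e:level}, and \eqref{e:Delta} give $\Delta_\infty(\mm,\ff)\geq1/200-9\lambda_l^{-23}$. We conclude by letting $l\to+\infty$.
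\end{proof}

\begin{remark}
We close with some comments on the scope of these results.
\begin{enumerate}
\item
Let $2\leq r\leq2d/3$, $0<\varepsilon\leq c$, and $R\geq(d/\varepsilon)^C$. For large $C$, the condition $R\geq(dp)^{C_0}$ holds for all $p$ up to a fixed multiple of $\varepsilon^{-2}d\log R$. By Theorem~\ref{t:1}, the least $p$ such that $E_{d,r}(p,R)\leq\varepsilon$ is therefore of exact order $\varepsilon^{-2}d\log R$.
\item
Lemma~\ref{l:flat} uses the weights only through the inequalities $\alpha_k\|K_k\|^2\leq1$. The lower bounds thus remain valid for competitors which satisfy only $\|\sum_k\alpha_kK_k^*K_k\|\leq1$, the norm condition used for cocompositions in \cite{CC24b}.
\item
The two sides of \eqref{e:main} differ by a factor of order at most $\sqrt{d/(d-r)}$, and we do not know which one is correct when $r$ is close to $d$. We claim no lower bound for $R<(dp)^{C_0}$ or for $r=1$. Finally, these are worst-case results, obtained with specially built losses. Particular families of losses may admit shorter comixtures.
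\end{enumerate}
\end{remark}

\end{document}
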